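# Near-Potential Public Goods Games with Fluctuating Speeds: Worst-Case Limits on Convergence

Claude

*Autonomous unpublished manuscript*

## Abstract

Contributors to digital public goods do not revise their efforts at a steady pace. Cheng, Deng and Ma showed that a game within Lipschitz distance $\varepsilon<c$ of a $c$-strongly concave potential has a unique Nash equilibrium (NE), which pseudo-gradient ascent finds at constant speeds. We determine how far this guarantee extends when the timing of revisions is adversarial.

If speeds fluctuate within a factor $R$, convergence holds for $\varepsilon<2c\sqrt R/(R+1)$. For large $R$ this is optimal up to an absolute constant: a public goods game with $O(\log R)$ players and $\varepsilon=O(c/\sqrt R)$ has a periodic orbit. For best responses in an arbitrary order, the tolerable distance with $n$ players is $c\,2^{-\Theta(n)}$, when the condition number of the potential is bounded by a fixed constant of at least 270.

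The examples are simple. Identical quadratic players on an undirected, unweighted 6-regular graph can have a best-response cycle once three directed links of weight $O(2^{-n/24})$ are added.

## 1 Introduction

Open-source libraries and online encyclopedias are maintained by people who benefit from one another's work. Their attention is irregular: a maintainer may react within hours in one month and be nearly absent in the next. An equilibrium prediction for such a community is more convincing if it does not depend on who reacts when.

On undirected networks with quadratic payoffs, this robustness comes from a potential function [3]. Real networks are at best approximately reciprocal. Cheng, Deng and Ma [5] therefore study networked public goods games with convex costs through *near-potential games*. Their three uniqueness theorems all rest on their Lemma 3.2. It says that if the distance $\varepsilon$ to a potential is smaller than its concavity $c$, then the NE is unique and the pseudo-gradient dynamic converges to it exponentially fast.

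At $\varepsilon=0$, convergence holds however the players' speeds vary, provided nobody stops adjusting. One might hope to strengthen the lemma in the same way, at the cost of a constant or polynomial factor in $\varepsilon$. This paper shows that no such strengthening exists, and identifies the correct cost.

### 1.1 Results and Techniques

The table gives the largest ratio $\varepsilon/c$ that guarantees convergence. Here $L/c$ is the condition number of the potential, and the examples are for large $R$ and $n$.

| Timing | Convergence is guaranteed | Cycles can occur |
|---|---|---|
| Constant speeds [5] | $\varepsilon/c<1$ | |
| Speeds varying in $[1,R]$ | $\varepsilon/c<\frac{2\sqrt R}{R+1}$ | $\varepsilon/c=O(R^{-1/2})$ |
| Best responses in any order | $\varepsilon/c\le\frac1{200}(7L/c)^{-2n}$ | $\varepsilon/c=O(2^{-n/24})$, with $L/c<270$ |

The guarantees hold for all near-potential games with interval action sets. The examples are public goods games with nonnegative weights and bounded degree.

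The main contribution is the construction. We build a community of $O(\log R)$ levels, each of which keeps the moving players of the previous level indifferent. This community amplifies a periodic push on one member by a factor of order $\sqrt R$. Three copies joined in a weak directed triangle then sustain one another's oscillation. We prove this by finding the sign of a single determinant, which yields both the periodic orbit and the best-response cycle.

### 1.2 Related Works

***Networked Public Goods Games.*** Bayer, Kozics and Szőke [2] is the closest work on directed networks. With linear costs, they prove convergence results for networks that can be rescaled to be symmetric or to have weak externalities. They also give best-response cycles on a directed triangle and a host–parasite pair, where the asymmetry is of order one. Our triangle is theirs, with each vertex replaced by an amplifier.

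***Concave and Near-Potential Games.*** Rosen [11] proved uniqueness and convergence of gradient play under diagonal strict concavity. Candogan, Ozdaglar and Parrilo [4] show convergence to sets of approximate equilibria in finite near-potential games. A recent preprint [14] gives strongly monotone games in which the continuous-time best-response dynamic, at fixed speeds, has an attracting periodic orbit. We know of no earlier matching bounds on the tolerable distance in our setting.

***Products of Projections.*** In a quadratic potential game, unconstrained best responses are orthogonal projections. Unrestricted products of projections are bounded in [1, 6, 7, 9], and our Lemma A.1 adapts the induction on the number of projections familiar from that literature. That projections can move a vector far while barely shortening it underlies the examples of [8, 10]. Our folding uses the iterated tent map, as in [12]. The proof of Theorem 3.2 uses Young's point-removal argument [13], and Theorem 3.1 is a routine application of Kantorovich's inequality.

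## 2 Models

We use the model of [5]. Player $i\in[n]$ chooses an effort $x_i$ in a compact interval $X_i$, and $X=\prod_iX_i$. Given a matrix $W$ with unit diagonal, her gain is $k_i=(Wx)_i$ and her utility is
$$u_i(x)=f_i(k_i)-c_i(x_i).$$
Here $f_i$ is concave, $c_i$ is convex, and both are strictly increasing on the relevant range. We write $\|\cdot\|$ for the Euclidean norm.

**Definition 2.1 (Near-potential game [5]).** Let $\gamma_i>0$ and $g_i=\gamma_i\,\partial u_i/\partial x_i$. A game on $X$ is *$(c,\varepsilon)$-near-potential* if there are a continuously differentiable $c$-strongly concave function $u$ and a nonnegative matrix $\Sigma=(\sigma_{ij})$ such that $g_i-\partial u/\partial x_i$ is $\sigma_{ij}$-Lipschitz in $x_j$, and the largest singular value of $\Sigma$ is at most $\varepsilon$.

The map $\psi=g-\nabla u$ is then $\varepsilon$-Lipschitz, so
$$(g(x)-g(x'))\cdot(x-x')\le-(c-\varepsilon)\|x-x'\|^2. \tag{1}$$
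If $\varepsilon<c$, each utility is strictly concave in the player's own effort and there is a unique NE $x^*$ [5, 11]. It is characterized by $g(x^*)\cdot(x-x^*)\le0$ for all $x\in X$. All our examples have $\gamma_i=1$.

**Definition 2.2 (Dynamics).** Put $\hat g_i(x)=0$ if $x_i$ is an endpoint of $X_i$ and $g_i(x)$ points outward, and $\hat g_i(x)=g_i(x)$ otherwise. Given measurable speeds $\alpha_i(t)\ge0$, a *pseudo-gradient trajectory* is a locally absolutely continuous path in $X$ with
$$\dot x_i(t)=\alpha_i(t)\,\hat g_i(x(t))\quad\text{for almost every }t.$$
In a *best-response sequence*, one player at a time switches to her best response, and every player is selected infinitely often. A *best-response cycle* is such a sequence that is periodic and nonconstant.

In the interior of $X$, the choice $\alpha_i\equiv1$ gives the dynamic in Lemma 3.2 of [5].

## 3 Convergence in Near-Potential Games

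Complete proofs are in the Appendix.

### 3.1 Sufficient Conditions for Convergence

**Theorem 3.1.** *Let $R\ge1$. In a $(c,\varepsilon)$-near-potential game with*
$$\varepsilon<\frac{2\sqrt R}{R+1}\,c,$$
*every pseudo-gradient trajectory with speeds in $[1,R]$ converges to the NE at an exponential rate.*

At $R=1$ this is the condition of [5]. It becomes empty as $R\to\infty$, but for fixed $n$ and a smooth potential some tolerance remains.

**Theorem 3.2.** *Consider an $n$-player $(c,\varepsilon)$-near-potential game in which $\nabla u$ is $L$-Lipschitz, with $L\ge c$. If*
$$\varepsilon\le\frac c{200}\Big(\frac{7L}c\Big)^{-2n},$$
*then every best-response sequence converges to the NE. So does every pseudo-gradient trajectory with $\int_0^\infty\alpha_i\,dt=\infty$ for all $i$.*

### 3.2 Existence of Cycles

Fix a cost curvature $\kappa>1$ and put $\mu=\kappa-1$. Fix $\delta\in(0,\frac12]$ and a positive integer $m$ with
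$$2+\mu/m<2^{\delta/2}+2^{-\delta/2}. \tag{2}$$
For large $R$, let $K=\lceil\log_2R\rceil$.

**Definition 3.1 (Community).** The *projects* are pairs $(l,p)$ with $l\in\{0,\dots,K\}$, read modulo $K+1$, and $p\in\{\pm1,\dots,\pm m\}$. For each $l,p,q$ there is a player $(l,p,q)$ of *level* $l$, who works on projects $(l,p)$ and $(l+1,q)$. Two players are joined by an undirected link of weight 1 if they share a project. The player $o=(1,1,1)$ is the *leader*. Every player has
$$f_i(k)=(\mu+8m)k-\frac{k^2}2,\qquad c_i(x)=\frac\kappa2x^2,\qquad X_i=\Big[1-\frac1{16m},\,1+\frac1{16m}\Big].$$
The *baseline speed* of a player is $b_i=2^{\delta(l-1)}$ at level $l\ge1$, and $b_i=1$ at level 0.

A community is $(8m-2)$-regular, and $1\le b_i\le R^\delta$. The game $G(R,\varepsilon)$ consists of three communities $j\in\mathbb Z_3$ with leaders $o_j$, together with three directed links $w_{o_j,o_{j-1}}=\varepsilon$. It has $n=12m^2(K+1)$ players.

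**Theorem 3.3.** *There is a constant $C_0=C_0(\kappa,\delta,m)$ such that, for all sufficiently large $R$ and $\varepsilon=C_0/\sqrt R$, the game $G(R,\varepsilon)$ has the following properties.*

1. *It is $(\mu,\varepsilon)$-near-potential with $L=\mu+8m$, and its unique NE is interior.*
2. *For some periodic speeds $\alpha_i(t)\in[b_i,Rb_i]$, it has a nonconstant periodic pseudo-gradient trajectory in the interior of $X$.*
3. *It has a best-response cycle.*

*Both orbits reach distance at least $1/(32m)$ from the NE.*

*Proof Sketch.* We give a path of efforts in one community along which the leader moves by one unit, while every moving player has almost zero marginal utility. If the moving players are fast and the others slow, the true dynamic follows this path and changes the potential by only $O(R^{-1/2})$. By duality, running the schedule forward and backward amplifies a periodic push on the leader by a factor $A=\Omega(\sqrt R)$.

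Let the three communities take turns, and let $T$ be the map over one period. Once $\varepsilon A\ge2$, we have $\det(I-T)<0$. Constant speeds give a positive determinant, so some intermediate schedule has a periodic orbit. The determinant is also affine in each individual step size, so a negative value is attained by full best responses. ∎

The baseline speeds can be removed by the game equivalence of [5], which changes each player's unit of effort.

**Corollary 3.4.** *There is an absolute constant $C$ such that, for every sufficiently large $R$, some $(c,\,Cc/\sqrt R)$-near-potential public goods game with $O(\log R)$ players has a nonconstant periodic trajectory with speeds in $[1,R]$.*

*Proof.* Fix $\kappa,\delta,m$ and set $\tilde x_i=x_i/\sqrt{b_i}$ in Theorem 3.3. This is a public goods game with weights $w_{ij}\sqrt{b_j/b_i}$, values $f_i(\sqrt{b_i}\,\cdot)$ and costs $c_i(\sqrt{b_i}\,\cdot)$. Since $b_i\ge1$, the potential remains $\mu$-strongly concave. The error $\psi$ involves only the leaders, who have $b_i=1$, so $\Sigma$ is unchanged. Finally, $\tilde g_i=\sqrt{b_i}\,g_i$, so the new speeds are $\alpha_i/b_i\in[1,R]$. ∎

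*Remark 3.1.* Theorem 3.1 is thus optimal up to a constant factor. The rescaled game has condition number $O(R^\delta)$. Without rescaling, the players are identical, the condition number does not depend on $R$, and all speeds lie in $[1,R^{1+\delta}]$.

*Remark 3.2.* The cycles need speeds that change over time. For any constant positive speeds, (1) shows that $\sum_i(x_i-x_i^*)^2/\alpha_i$ decays exponentially. Our schedules are adversarial, and we make no claim about random ones.

## 4 Case Study

### 4.1 Money Redistribution over Time

Theorem 4.1 of [5] describes a small permanent transfer to players' gains. A transfer that is switched on and off can have a much larger effect, even on an undirected network.

**Theorem 4.1.** *Let $R$ be sufficiently large, and start a single community at its NE $\mathbf 1$. Add a transfer $\beta(t)\in[0,\beta]$ to the leader's gain, where $0<\beta\le\mu/(32m\sqrt R)$.*

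1. *A constant transfer moves the NE by at most $\beta/\mu$.*
2. *For any speeds $\alpha_i(t)\in[b_i,Rb_i]$, we have $\|x(t)-\mathbf 1\|\le\sqrt R\,\beta/\mu$.*
3. *For some such speeds and a periodic on–off transfer, the leader's effort approaches a periodic function whose range has length $\Omega(\sqrt R\,\beta)$.*

### 4.2 Best Responses on a 6-Regular Network

**Theorem 4.2.** *For every sufficiently large $n$, there is an $n$-player $(c,\varepsilon)$-near-potential public goods game with $L/c<270$ and $\varepsilon/c=O(2^{-n/24})$ that has a best-response cycle. If $12\mid n$, its network is an undirected, unweighted 6-regular graph plus three directed links of weight $\varepsilon$.*

*Proof.* Take $\kappa=1.03$, $\delta=\frac12$, $m=1$ and $R=2^K$. Condition (2) holds because $2^{1/4}+2^{-1/4}>2.0301$. Theorem 3.3 gives $n=12(K+1)$, $\varepsilon=C_02^{-K/2}$ and $L/c=8.03/0.03<270$. For other $n$, add isolated players who stay at their optimal efforts. ∎

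Together with Theorem 3.2, this shows that the tolerance for arbitrary orders is $2^{-\Theta(n)}$ under any fixed bound of at least 270 on $L/c$.

## 5 Conclusion

The near-potential condition gives uniqueness and constant-speed convergence under one inequality. Robustness to timing requires much more: a factor of order $\sqrt R$ for bounded fluctuations, and an exponential factor for arbitrary orders. The best constant in Theorem 3.1 remains open, as does the smallest condition number at which exponentially weak links can create cycles.

## References

[1] R. Aharoni, P. Duchet, B. Wajnryb. Successive projections on hyperplanes. *J. Math. Anal. Appl.* 103, 1984.

[2] P. Bayer, G. Kozics, N. G. Szőke. Best-response dynamics in directed network games. *J. Econ. Theory*, 2023. arXiv:2101.03863.

[3] Y. Bramoullé, R. Kranton, M. D'Amours. Strategic interaction and networks. *Amer. Econ. Rev.* 104, 2014.

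[4] O. Candogan, A. Ozdaglar, P. Parrilo. Dynamics in near-potential games. *Games Econ. Behav.* 82, 2013.

[5] Y. Cheng, X. Deng, Y. Ma. Networked digital public goods games with heterogeneous players and convex costs. *WWW*, 2025. arXiv:2502.01001.

[6] C. S. Güntürk, N. T. Thao. Unrestricted iterations of relaxed projections in Hilbert space: Regularity, absolute convergence, and statistics of displacements. arXiv:1901.07516.

[7] B. Kirchheim, E. Kopecká, S. Müller. Do projections stay close together? *J. Math. Anal. Appl.* 350, 2009.

[8] E. Kopecká, V. Müller. A product of three projections. *Studia Math.* 223, 2014.

[9] R. Meshulam. On products of projections. *Discrete Math.* 154, 1996.

[10] A. Paszkiewicz. The Amemiya–Ando conjecture falls. Preprint, 2012.

[11] J. B. Rosen. Existence and uniqueness of equilibrium points for concave n-person games. *Econometrica* 33, 1965.

[12] M. Telgarsky. Benefits of depth in neural networks. *COLT*, 2016.

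[13] L. C. Young. An inequality of the Hölder type, connected with Stieltjes integration. *Acta Math.* 67, 1936.

[14] Continuous best-response dynamics in concave games. arXiv:2612.39751, 2026.

## A Omitted Proofs

We identify a speed vector $\alpha$ with the corresponding diagonal matrix, and write $\|z\|_\alpha^2=\sum_i\alpha_iz_i^2$. The unit vectors are $e_i$.

### A.1 Proof of Theorem 3.1

Let $\tilde u(x)=u(x)+\psi(x^*)\cdot x$. Since $\nabla\tilde u(x^*)=g(x^*)$, the point $x^*$ maximizes $\tilde u$ on $X$. Put $E=\tilde u(x^*)-\tilde u(x)$ and $r=\|x-x^*\|$.

The vector $\omega=g(x)-\hat g(x)$ satisfies $\omega\cdot(x^*-x)\le0$ and $\omega_i\hat g_i=0$. With $p=\nabla\tilde u(x)-\omega$, strong concavity gives
$$\frac c2r^2\le E\le\|p\|r-\frac c2r^2.$$
Hence $\|p\|\ge cr$ and $\|p\|^2\ge2cE$. Moreover $\hat g=p+\psi(x)-\psi(x^*)$. Along a trajectory, therefore,
$$-\dot E=p\cdot\alpha\hat g\ge\|p\|_\alpha^2-\frac\varepsilon c\|\alpha p\|\,\|p\|.$$
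From $(\alpha_i-1)(R-\alpha_i)\ge0$ we get
$$(R+1)\|p\|_\alpha^2\ge\|\alpha p\|^2+R\|p\|^2\ge2\sqrt R\,\|\alpha p\|\,\|p\|.$$
Thus $-\dot E\ge2\big(c-\varepsilon\frac{R+1}{2\sqrt R}\big)E$, and $E$ decays exponentially. ∎

### A.2 Proof of Theorem 3.2

Since $\varepsilon\le c/2$, inequality (1) holds with constant $c'=c/2$, and $g$ is Lipschitz with constant $L'=3L/2$. Put $\chi=L'/c'$ and $\Gamma=(7L/c)^n\ge(1+2\chi)^n$. For an absolutely continuous path in $X$, a time interval $I$ and $r>0$, define
$$\ell_I(r)=\sum_i\int_I|\dot x_i|\,\mathbf 1\{|g_i(x)|>r\}\,dt.$$

**Lemma A.1.** *If $I=[a,b]$, then $\|x(b)-x(a)\|\le\Gamma\,(\chi\ell_I(r)+r/L')$.*

*Proof.* Call player $i$ *calm* on a closed subinterval if $|g_i(x)|\le r$ at some time in it. Let $B_j$ be the supremum of $\|x(t)-x(s)\|$ over intervals $[s,t]\subseteq I$ with at most $j$ calm players, or 0 if there are none.

Take such an interval, and order its set $F$ of calm players by the first time they are calm. Before the $p$-th of these times, at most $p-1$ players have been calm. By continuity, the path is within $B_{p-1}$ of $x(s)$ at that time. So the $p$-th player has $|g_i(x(s))|\le r+L'B_{p-1}$. The same argument applies backward from $t$.

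Write $\Delta$ for increments over $[s,t]$. We obtain $\|\Delta g_F\|\le2\sum_{p=0}^{j-1}(r+L'B_p)$. The players outside $F$ move by at most $\ell_I(r)$ in total. By (1),
$$c'\|\Delta x\|^2\le-\Delta g\cdot\Delta x\le\|\Delta g_F\|\,\|\Delta x\|+L'\|\Delta x\|\,\ell_I(r).$$
The numbers $B'_j=B_j+r/L'$ therefore satisfy
$$B'_j\le\chi\ell_I(r)+r/L'+2\chi\sum_{p<j}B'_p.$$
Induction gives $B'_j\le(1+2\chi)^j(\chi\ell_I(r)+r/L')$. Take $j=n$. ∎

Pseudo-gradient trajectories satisfy $g_i(x)\dot x_i\ge0$. So do linearly interpolated best-response sequences, by concavity. Fix either kind of path and a horizon $I=[0,t_1]$. Then
$$D:=\int_Ig\cdot dx=\sum_i\int_I|g_i|\,|\dot x_i|\,dt=\int_0^\infty\ell_I(r)\,dr<\infty.$$

*Step 1: Counting large increments.* Let $N(\rho)$ be the largest number of non-overlapping subintervals of $I$ over each of which the increment of $x$ has norm at least $\rho$. Apply Lemma A.1 to each with $r=L'\rho/(2\Gamma)$. Each contributes at least $\rho/(2\Gamma\chi)$ to $\ell_I(r)$. Hence
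$$\int_0^\infty\rho N(\rho)\,d\rho\le2\Gamma\chi\int_0^\infty\ell_I\Big(\frac{L'\rho}{2\Gamma}\Big)d\rho=\frac{8\Gamma^2}cD. \tag{3}$$

*Step 2: Comparing the path with its chord.* Take an inscribed polygon and delete its interior vertices one at a time, as follows. When $p\ge2$ edges remain, form $\lfloor p/2\rfloor$ disjoint pairs of consecutive edges. Choose the pair whose longer edge is shortest, call that length $\rho_p$, and delete the pair's middle vertex $V$.

Then $N(\rho_p)\ge\lfloor p/2\rfloor$ whenever $\rho_p>0$. So for $\rho>0$, at most $2N(\rho)$ indices $p$ have $\rho_p\ge\rho$. By (3),
$$\sum_p\rho_p^2\le\int_0^\infty4\rho N(\rho)\,d\rho\le\frac{32\Gamma^2}cD.$$
A deletion changes the line integral of $g$ by its integral around a triangle. This equals the integral of $\psi-\psi(V)$, whose absolute value is at most $\varepsilon(\frac12+\frac12+2)\rho_p^2$. The total change is thus at most $96\varepsilon\Gamma^2D/c\le D/2$. Letting the mesh of the polygon tend to zero gives
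$$D\le2\max_X\|g\|\cdot\operatorname{diam}X.$$

*Step 3: Convergence.* This bound does not depend on $t_1$. Since $N$ is nonincreasing, (3) bounds each $N(\rho)$ uniformly in $t_1$. The path therefore has a limit $\bar x$.

In a best-response sequence, player $i$'s first-order condition holds after each of her updates, and hence at $\bar x$. For a pseudo-gradient trajectory, suppose her condition fails at $\bar x$. Then $\hat g_i$ eventually has constant sign and is bounded away from zero. Since $\int\alpha_i=\infty$, her effort is unbounded, a contradiction. So $\bar x=x^*$. ∎

### A.3 Proof of Theorem 3.3

Put $\lambda=R^{-1/2}$, so that $2^{-K}\le\lambda^2$. All implied constants depend only on $\kappa,\delta,m$.

**Step 1: The game.** Let $B$ be the project–player incidence matrix of one community. Each player has two projects, each project has $4m$ players, and two players share at most one project. The adjacency matrix is thus $B^\top B-2I$. Set
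$$S=\mu I+B^\top B.$$
Its eigenvalues lie in $[\mu,\mu+8m]$, and $S\mathbf 1=(\mu+8m)\mathbf 1$.

For $\varepsilon\le\frac12$ all gains are at most $8m$, so $f_i$ is strictly increasing on their range. The pseudo-gradient is
$$g(x)=(\mu+8m)\mathbf 1-Mx,\qquad M=(S\oplus S\oplus S)+\varepsilon\Pi,$$
where $\Pi$ is the 0–1 matrix of the three directed links. Take $u(x)=(\mu+8m)\mathbf 1\cdot x-\frac12x^\top(S\oplus S\oplus S)x$ and $\Sigma=\varepsilon\Pi$. The zero of $g$ is $x^*=\mathbf 1-\varepsilon M^{-1}\Pi\mathbf 1$, and
$$\|x^*-\mathbf 1\|\le\frac{\sqrt3\,\varepsilon}{\mu-\varepsilon}<\frac1{32m}$$
for small $\varepsilon$. This proves part 1.

Within a community, write $\langle z,z'\rangle=z^\top Sz'$. The associated norm is $|\cdot|$ and the adjoint is ${}^*$. Let $v=S^{-1}e_o$, so that $\langle v,z\rangle=z_o$ and $|v|^2\le1/\mu$.

**Step 2: A folded path.** For $s\in[-1,1]$, define
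$$s_1=s,\qquad s_{l+1}=|s_l|-2^{-l}.$$
Each $s_l$ is piecewise linear with slopes $\pm1$, and $|s_l|\le2^{1-l}$. Call a player $(l,p,q)$ *active* at $s$ if $l\ge1$ and $pq\,s_l>0$.

Let $\zeta>1$ solve $\zeta+1/\zeta=2+\mu/m$. By (2), $\zeta^2<2^\delta$.

**Lemma A.2.** *There is a continuous piecewise linear path $y(s)$ with $y_o(1)-y_o(-1)=1$ such that, for each player $i$ of level $l$:*

- *(a) Outside finitely many $s$, we have $y_i'(s)=O(\zeta^l)$, and $y_i'(s)=0$ unless $i$ is active.*
- *(b) $(Sy)_i=O((\zeta/2)^l)$.*
- *(c) $(Sy)_i=0$ whenever $i$ is active and $l<K$.*

*Proof.* Define $h_0=0$, $h_1=1$ and
$$m(h_{l-1}+2h_l+h_{l+1})+\mu h_l=0.$$
The characteristic roots are $-\zeta^{\pm1}$, so $h_l=O(\zeta^l)$. Write $\bar p$ for the sign of $p$. Let $y^0$ vanish on level 0, and put
$$y^0_{l,p,q}=\frac{h_l}2(\bar p\,s_l+\bar q\,s_{l+1})\qquad(1\le l\le K).$$
If $pq\,s_l<0$, then $\bar ps_l+\bar q|s_l|=0$, so this coordinate is locally constant. This gives (a). Also $y^0_o=\max(s,0)-\frac14$.

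The sum of $y^0$ over the players of project $(l,p)$ is $m(h_{l-1}+h_l)\bar ps_l$ for $1\le l\le K$. For project $(K+1,p)$ it is $mh_K\bar ps_{K+1}$. Put $H_l=m(h_{l-1}+h_l)+\mu h_l/2$. The recurrence says that $m(h_l+h_{l+1})+\mu h_l/2=-H_l$. Hence, for $l\ge1$,
$$(Sy^0)_{l,p,q}=H_l(\bar ps_l-\bar q|s_l|)+H_l\bar q\,2^{-l}-\mathbf 1\{l=K\}\,mh_{K+1}\bar q\,s_{K+1}.$$
On level 0, the entries of $Sy^0$ are $O(1)$.

The middle term does not depend on $s$. Since $S$ is invertible, we can remove exactly that term by adding a constant vector to $y^0$. Call the result $y$. Then (b) holds, and so does (c), because the first term vanishes for active players. ∎

**Step 3: The schedule.** Let $s(t)$ be the continuous 12-periodic function that equals $-1$ on $[-2,2]$, equals $1$ on $[4,8]$, and is linear in between. We call $[2,4]$ and $[8,10]$ the *sweeps*, and the other times *rests*. For a parameter $\nu\in[0,\lambda]$, define
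$$\alpha_i(t)=\begin{cases}b_i/\lambda&\text{in a sweep, if $i$ is active at }s(t),\\ b_i\lambda&\text{in a sweep, otherwise},\\ b_i\nu&\text{in a rest.}\end{cases}$$
All estimates below are uniform in $\nu$.

Let $U(t,t')$ be the propagator of $\dot z=-\alpha Sz$ from time $t'$ to time $t\ge t'$, and let $Q=U(6,0)$. Each $\alpha S$ is self-adjoint, and the schedule is piecewise constant and symmetric about $t=6$. Therefore $U(12,6)=Q^*$. Since $\frac d{dt}|z|^2=-2\|Sz\|_\alpha^2$, and all speeds in a sweep are at least $\lambda$,
$$|U(t,t')|\le1,\qquad|Q|\le e^{-2\mu\lambda},\qquad|(I-QQ^*)^{-1}|=O(1/\lambda). \tag{4}$$

Put $Y(t)=y(s(t))$. By (a), we can write $\dot Y=\alpha\eta$, where $\eta_i$ is nonzero only for active players during sweeps. Lemma A.2 gives
$$J:=\int_6^{12}\big(\|SY\|_\alpha^2+\|\eta\|_\alpha^2\big)dt=O\bigg(\lambda\sum_l\Big(\frac{2^\delta\zeta^2}4\Big)^l+\frac1\lambda\Big(\frac{2^\delta\zeta^2}4\Big)^K+\lambda\sum_l\Big(\frac{\zeta^2}{2^\delta}\Big)^l\bigg).$$
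The three terms come from the slow players, the fast players of level $K$, and $\eta$. We have $\zeta^2<2^\delta$ and $2^\delta\zeta^2/4<\frac12$. Hence $J=O(\lambda)$.

Now solve $\dot z=-\alpha Sz$ with $z(6)=Y(6)$, and put $d=z-Y$. Then $\dot d=-\alpha(Sd+SY+\eta)$, so
$$\frac d{dt}|d|^2\le-\|Sd\|_\alpha^2+\|SY+\eta\|_\alpha^2.$$
Integration gives $|d(12)|^2+\int_6^{12}\|Sd\|_\alpha^2\le2J$. Therefore $2\int_6^{12}\|Sz\|_\alpha^2\le12J$. For large $R$, the vector $\bar z=Y(6)$ thus satisfies
$$|\bar z|^2-|Q^*\bar z|^2\le12J,\qquad\langle v,\bar z-Q^*\bar z\rangle\ge1-\sqrt{2J/\mu}\ge\tfrac12. \tag{5}$$

**Step 4: Amplification.** A push $\phi(t)$ on the leader's marginal utility gives the equation
$$\dot z=-\alpha S(z-\phi v). \tag{6}$$
Suppose $\phi=a+d$ on $[0,6]$ and $\phi=a$ on $[6,12]$, for scalars $a,d$. A solution is 12-periodic exactly when
$$z(6)=Qz(0)+(a+d)(I-Q)v,\qquad z(0)=Q^*z(6)+a(I-Q^*)v. \tag{7}$$
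The unique solution of (7) is
$$z(0)=av+dP_0,\qquad z(6)=av+dP_6, \tag{8}$$
where $P_6=(I-QQ^*)^{-1}(I-Q)v$ and $P_0=Q^*P_6$. Both vectors have norm $O(1/\lambda)$. The leader's displacement $z_o(6)-z_o(0)$ equals $Ad$, where
$$A=\langle v,P_6-P_0\rangle=\big\langle(I-Q)v,\,(I-QQ^*)^{-1}(I-Q)v\big\rangle.$$
By the Cauchy–Schwarz inequality and (5),
$$A\ge\frac{\langle\bar z,(I-Q)v\rangle^2}{\langle\bar z,(I-QQ^*)\bar z\rangle}\ge\frac1{48J}=\Omega(1/\lambda). \tag{9}$$
Fix $C_0$ so that $\varepsilon=C_0\lambda$ satisfies $\varepsilon A\ge2$ for all $\nu\in[0,\lambda]$ and all large $R$.

**Step 5: The determinant at $\nu=0$.** Give community $j\in\{0,1,2\}$ the speeds $\alpha(t+4j)$. The six sweeps then tile the period $[0,12]$. Let $T_\nu$ be the time-12 map of the resulting linear system for $x-x^*$ on $\mathbb R^n$, with the constraints ignored. Its fixed vectors correspond to 12-periodic solutions.

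For such a solution, let $z_j(t)$ be the deviation of community $j$ at time $t-4j$. Then $z_j$ solves (6) with
$$\phi_j(t)=-\varepsilon\,z_{j-1,o}(t-4).$$
Put $\xi_j=z_{j,o}(0)$, $\xi'_j=z_{j,o}(6)$ and $\Delta_j=\xi'_j-\xi_j$. During the two sweeps, $t-4$ ranges over $[-2,0]$ and $[4,6]$, and both lie in rests.

Let $\nu=0$, so that resting communities are frozen. The push then equals $-\varepsilon\xi_{j-1}$ in the first sweep and $-\varepsilon\xi'_{j-1}$ in the second, and it has no effect at other times. By (8), every nonzero solution of
$$d_j=\varepsilon A\,d_{j-1},\qquad a_j=-\varepsilon|v|^2a_{j-1}-\varepsilon\langle v,P_6\rangle d_{j-1}\qquad(j\in\mathbb Z_3)$$
gives a nonzero periodic solution. This remains true for complex $\varepsilon$. The system is block triangular, and it is singular at the six distinct roots of $(1-\varepsilon^3A^3)(1+\varepsilon^3|v|^6)$.

On the other hand, $T_0$ is a product of six matrices, each a fixed matrix plus $\varepsilon$ times a matrix of rank at most one. A determinant is affine along any rank-one direction. So $\det(I-T_0)$ is a polynomial of degree at most six in $\varepsilon$. Its value $D_0$ at $\varepsilon=0$ is positive, because there $T_0$ has spectral radius below 1. Hence
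$$\det(I-T_0)=D_0(1-\varepsilon^3A^3)(1+\varepsilon^3|v|^6),$$
which is negative at $\varepsilon=C_0\lambda$.

**Step 6: Positive speeds during rests.** We claim that for large $R$ no $\nu\in[0,\lambda]$ admits a nonzero 12-periodic solution. Take a periodic solution, and let $Z=\max_{j,t}|z_j(t)|$.

During a rest, a leader's effort changes at rate $O(\lambda Z)$. So on $[2,4]$, the function $\phi_j+\varepsilon\xi_{j-1}$ and its derivative are $O(\varepsilon\lambda Z)$. At all times this function is $O(\varepsilon Z)$.

Fix $t\in[0,6]$ and put $w(t')=U(t,t')v$. Then $|w|\le|v|$ and $\dot w=U(t,t')\alpha e_o$, which is $O(\lambda)$ during rests. Variation of constants gives
$$z_j(t)=U(t,0)z_j(0)+\int_0^t\phi_j\,\dot w\,dt'.$$
Replace $\phi_j$ by the constant $-\varepsilon\xi_{j-1}$. We bound the error directly on the rests, and by integration by parts on the sweep. This yields
$$z_j(t)=U(t,0)z_j(0)-\varepsilon\xi_{j-1}\big(I-U(t,0)\big)v+O(\varepsilon\lambda Z). \tag{10}$$
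The same estimate holds on $[6,12]$, starting from $z_j(6)$ and with $\xi'_{j-1}$.

Thus $z_j$ satisfies (7) up to errors $O(\varepsilon\lambda Z)$, with $a=-\varepsilon\xi'_{j-1}$ and $d=\varepsilon\Delta_{j-1}$. By (4) and (8),
$$z_j(t)=\varepsilon\Delta_{j-1}P_t+O(\varepsilon Z)\qquad(t=0,6). \tag{11}$$
In particular, $\Delta_j=\varepsilon A\Delta_{j-1}+O(\varepsilon Z)$. Choose $j$ to maximize $|\Delta_{j-1}|$. Since $\varepsilon A\ge2$, we get $\max_j|\Delta_j|=O(\varepsilon Z)$.

As $\varepsilon|P_t|=O(1)$, equation (11) shows that $z_j(0)$ and $z_j(6)$ are $O(\varepsilon Z)$. By (10), $Z=O(\varepsilon Z)$. For large $R$ this forces $Z=0$, proving the claim.

So $\det(I-T_\nu)$ never vanishes on $[0,\lambda]$. By continuity and Step 5,
$$\det(I-T_\lambda)<0. \tag{12}$$

**Step 7: The periodic trajectory.** At $\nu=\lambda$, all speeds lie in $[\lambda b_i,b_i/\lambda]$. Deform them linearly to the constant speeds $\lambda b_i$. For these constant speeds, $\sum_iz_i^2/b_i$ decays exponentially, so the period map $T$ has $\det(I-T)>0$.

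By (12), the determinant vanishes at some intermediate schedule. That schedule has a nonzero periodic solution $z$. It is nonconstant because $M$ is invertible and the speeds are positive. Scale it so that $\max_t\|z(t)\|_\infty=1/(32m)$. Then $x^*+z(t/\lambda)$ stays in the interior of $X$ and has speeds in $[b_i,Rb_i]$. This proves part 2.

**Step 8: The best-response cycle.** Put
$$E_i(\omega)=I-\frac\omega{1+\kappa}e_ie_i^\top M.$$
The unconstrained best response of player $i$ acts on $x-x^*$ by $E_i(1)$. The speeds are piecewise constant, so by the Lie product formula $T_\lambda$ is a limit of finite products of matrices $E_i(\omega)$ with $\omega\in[0,1]$. By (12), some such product satisfies
$$\det\big(I-E_{i_N}(\omega_N)\cdots E_{i_1}(\omega_1)\big)<0.$$
This expression is affine in each of $\omega_1,\dots,\omega_N$, so it is negative at a vertex of $[0,1]^N$. We obtain a finite list of full best responses whose linear map $T$ has $\det(I-T)<0$. Every player appears in the list, since otherwise $I-T$ would have a zero row.

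Let $\Phi:X\to X$ be the composition of the constrained best responses in this list. Extend it to $\mathbb R^n$ by first projecting onto $X$. It is continuous and bounded, so $\mathrm{id}-\Phi$ has Brouwer degree $+1$ on a large ball. Near $x^*$ we have $\Phi(x)=x^*+T(x-x^*)$, so the zero at $x^*$ has index $-1$. Hence $\Phi$ has another fixed point $\bar x\in X$.

The point $\bar x$ is not an NE, so some update in the list changes the profile. Repeating the list gives a best-response cycle. This cycle meets the boundary of $X$, since otherwise $\bar x-x^*$ would be a nonzero fixed vector of $T$. The boundary is at distance more than $1/(32m)$ from $x^*$. This proves part 3. ∎

### A.4 Proof of Theorem 4.1

While $x$ is interior, the deviation $z=x-\mathbf 1$ solves (6) with $\phi(t)=-\beta(t)$. A constant transfer $\beta$ shifts the NE by $-\beta v$, and $\|v\|\le1/\mu$. This proves part 1.

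All speeds are at least 1 and $\alpha_o\le R$. Therefore
$$\frac d{dt}|z|^2\le-\|Sz\|_\alpha^2+\alpha_o\beta^2\le-\mu|z|^2+R\beta^2.$$
Since $z(0)=0$, we get $\mu\|z\|^2\le|z|^2\le R\beta^2/\mu$. The assumed bound on $\beta$ keeps the trajectory interior. This proves part 2.

For part 3, use the schedule of Step 3 with $\nu=\lambda$, and pay $\beta$ during the first half of each period. Rescale time as in Step 7. Since $|Q|<1$, the solution approaches the periodic solution (8) with $a=0$ and $d=-\beta$. In that solution the leader's effort changes by $A\beta$ over half a period, and $A=\Omega(\sqrt R)$ by (9). ∎
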